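\documentclass[english]{amsart}
\usepackage{babel}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\theenumi}{\roman{enumi}}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}

\begin{document}

\title[Multi-Target Detection via Ratio Mixing]{Sample Complexity of
Multi-Target Detection via Ratio Mixing: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multi-target detection (MTD), a model arising from cryo-electron microscopy,
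asks for a signal to be estimated from one noisy measurement containing many
copies of it. Abraham, Balanov, Bendory and Esteve-Yag\"ue showed that
convergence rates transfer from an i.i.d.\ multi-reference alignment (MRA) model
to the patches of such a measurement, at a logarithmic cost for general
estimators and a constant cost for empirical averages. We give a short,
self-contained proof in one and two dimensions. By comparing probabilities
through their ratios, we obtain the first statement from the chain rule and the
second by expanding a square. No result on Markov chains, Gibbs measures or
spatial mixing is invoked. The proof also removes the boundedness and continuity
hypotheses. When the copies must lie entirely inside the measurement, we shift
the subsampling grid off the boundary, and show that this correction is needed.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem formulation}
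This work concerns the \emph{multi-target detection} (MTD)
problem~\cite{BBLLS} in dimension $d\in\{1,2\}$. An unknown signal $X$ is
defined on $\Lambda=\{0,\dots,L-1\}^d$ and extended by zero to $\Z^d$. One
observes
\begin{equation}\label{eq:model}
  Z[u]=\sum_{t\in\eta}X[u-t]+\varepsilon[u],\qquad u\in\{0,\dots,LM-1\}^d,
\end{equation}
where $\eta\subset\Z^d$ is an unobserved random set of \emph{anchors}, and the
$\varepsilon[u]$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $\eta$.
The measurement is cut into the patches
\[
  Z_k[u]=Z[L(k-1)+u],\qquad u\in\Lambda,\quad k\in\I_M:=\{1,\dots,M\}^d,
\]
with scalars subtracted coordinatewise. Each patch resembles an observation of a
\emph{multi-reference alignment} (MRA) model, but the patches are dependent. The
question is how much this dependence can hurt an estimator.

\subsection{Motivating application}
In cryo-electron microscopy of small molecules, the noise can be too strong for
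individual particles to be located. Model~\eqref{eq:model} isolates this
difficulty. Estimation from independent samples at high noise is much better
understood~\cite{APS,BBE}, which makes a reduction to that setting useful.

\subsection{Main assumptions and relation to prior work}
Much of the MTD literature assumes well-separated copies; see~\cite{LSSY} and
its references. Abraham, Balanov, Bendory and Esteve-Yag\"ue~\cite{ABBE} let the
copies touch, with geometric gaps for $d=1$ and a hard-core model for $d=2$.
Their main result \cite[Theorems~4.2 and~6.3]{ABBE} transfers convergence rates
from i.i.d.\ MRA to MTD. The models, the patching scheme and the theorem are
theirs, and we know of no other proof of it.

Their proof first obtains additive mixing bounds. For $d=1$ it analyzes an
auxiliary Markov chain. For $d=2$ it combines Weitz's strong spatial mixing
theorem~\cite{Weitz} with the infinite-volume Gibbs measure. General estimators
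are then handled by an induction on total variation distances, and averages by
separate estimates of the bias, the variances and the covariances.

Our tools are classical. Mixing conditions on ratios of probabilities are known
as $\psi$-mixing for sequences~\cite{BHK} and ratio mixing for lattice
fields~\cite{Alexander}. Comparing separated samples with independent ones is
standard~\cite{Yu}. For $d=1$ we use a Doeblin-type coupling, whose success
probability is the minorization constant found in~\cite{ABBE}. For $d=2$ we use
the vertex-deletion recursion that underlies~\cite{Weitz,GK}, but need only a
crude Lipschitz bound on it.

\subsection{Main contributions}
We derive the theorem from one multiplicative estimate,
Proposition~\ref{prop:mixing}. This shortens each stage of the argument.
\begin{enumerate}
\item \emph{Mixing.} Hard-core probabilities are ratios of partition functions.
A few lines of induction on their logarithms give both the limiting law and the
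mixing estimate, in place of Weitz's theorem and the Gibbs measure.
\item \emph{General estimators.} Ratio bounds multiply. The chain rule therefore
compares the two risks directly, for any nonnegative loss.
\item \emph{Empirical averages.} We order the patches from the boundary inward
and expand the squared error once. No bias--variance comparison is needed.
\end{enumerate}
The resulting statement, Theorem~\ref{thm:main}, applies to unbounded
estimators, and its constants do not depend on the estimator, the signal or the
noise level. It includes one necessary correction at the boundary
(Remark~\ref{rem:boundary}).

\subsection{Work structure}
Section~\ref{sec:pre} defines the models. Section~\ref{sec:mixing} states the
mixing estimate, Section~\ref{sec:main} states the main theorem, and
Section~\ref{sec:outlook} discusses its scope. Appendix~\ref{app:proofs}
contains the whole proof. Appendix~\ref{app:extra}, on which that proof does not
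depend, treats the boundary and the range of the hard-core activity.

\section{Preliminaries}\label{sec:pre}

We take $L\ge2$, since for $L=1$ the patches are already i.i.d. Distances
$\dist$ are measured in $\|\cdot\|_\infty$, with $\dist(k,\emptyset)=\infty$.

\subsection{Placement models}
Distinct sites $t,t'\in\Z^d$ are \emph{neighbors} if $\|t-t'\|_\infty<L$. Each
site has $D=(2L-1)^d-1$ neighbors, and $N(B)$ denotes the set of neighbors of
sites of $B$. A set is \emph{admissible} if it contains no two neighbors.

\begin{assumption}[Geometric gaps, $d=1$]\label{ass:1d}
Let $\lambda\in(0,1)$. The anchors are $t_1<t_2<\cdots$, where $t_1$ and the
gaps $t_i-t_{i-1}-L$ are independent, each equal to $n\ge0$ with probability
$\lambda(1-\lambda)^n$. The \emph{Markovian model} keeps all anchors. The
\emph{truncated model} discards those exceeding $L(M-1)$.
\end{assumption}

The two versions differ only in the last patch. We treat both because
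\cite[Theorem~4.2]{ABBE} is formulated for the time-homogeneous Markov chain,
whereas \cite[Assumption~3.1]{ABBE} truncates.

For finite $V\subset\Z^2$, let $\Xi(V)$ be the sum of $\lambda^{|\eta|}$ over
admissible $\eta\subset V$. The \emph{hard-core measure} $\mu_V$ gives each such
$\eta$ probability $\lambda^{|\eta|}/\Xi(V)$.

\begin{assumption}[Hard-core model, $d=2$]\label{ass:2d}
The anchor set has law $\mu_{V_M}$, where $V_M=\{0,\dots,L(M-1)\}^2$ and
$0<\lambda<\lambda_0:=1/D$.
\end{assumption}

The two-dimensional theorems of~\cite{ABBE} assert that some threshold
$\lambda_0(L)\in(0,1)$ works, so this choice suffices. The discussion there also
quotes Weitz's larger threshold, which we recover in
Appendix~\ref{app:threshold}.

\subsection{Local patterns and depth}
Let $A=\{-L,\dots,L-1\}^d$, and let $\Omega$ be the finite set of admissible
subsets of $A$. The \emph{pattern} of patch $k$ is
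$\xi_k=(\eta-L(k-1))\cap A\in\Omega$. It determines the noiseless patch:
\begin{equation}\label{eq:patch}
  Z_k=\Phi(\xi_k)+\varepsilon_k,\qquad
  \Phi(\tau)[u]:=\sum_{t\in\tau}X[u-t],
\end{equation}
where the $\varepsilon_k$ are i.i.d.\ and independent of $\eta$. We write
$\xi_S=(\xi_k)_{k\in S}$, and similarly for other families.

\begin{definition}[Depth and order]
For $d=1$, the \emph{depth} of $k$ is $\rho(k)=k$, except that $\rho(M)=0$ in
the truncated model, and $\prec$ is the usual order on $\I_M$. For $d=2$, the
depth is $\rho(k)=\dist(k,\Z^2\setminus\I_M)$, and $\prec$ is any total order on
$\I_M$ along which $\rho$ is nondecreasing.
\end{definition}

\section{The MTD model: Forming a ratio-mixing MRA model}\label{sec:mixing}

\subsection{Ratio mixing}
The next estimate, proved in Appendix~\ref{app:mixing}, is the only property of
the placements that the main theorem uses.

\begin{proposition}[Ratio mixing]\label{prop:mixing}
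Under Assumption~\ref{ass:1d} or~\ref{ass:2d}, there are a law $\pi$ on $\Omega$
with $\pi_{\min}:=\min_\tau\pi(\tau)>0$ and constants $C>0$, $\theta\in(0,1)$,
all depending only on $d,L,\lambda$, with the following property. Let
$k\in\I_M$ and $S\subset\I_M$, where $S\subset\{1,\dots,k-1\}$ if $d=1$. Then,
for every $\tau\in\Omega$, almost surely,
\begin{equation}\label{eq:ratio}
  \left|\frac{\P(\xi_k=\tau\mid\xi_S)}{\pi(\tau)}-1\right|\le C\theta^{r},
  \qquad r=\min\{\rho(k),\dist(k,S)\}.
\end{equation}
For $d=1$ one can take $\theta=1-(1-\lambda)^{L-1}$.
\end{proposition}

\begin{definition}[Induced i.i.d.\ MRA model]
The observations $Y_k$ are independent copies of $Y=\Phi(\xi)+\varepsilon$,
where $\xi\sim\pi$ and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ are independent.
\end{definition}

\subsection{From patterns to group elements}
We check that this is the induced model of~\cite{ABBE}, where a pattern $\tau$
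is encoded by cyclic shifts $g=(g^{(e)})_{e\in\{0,1\}^d}$. The block
$\Lambda-Le$ contains at most one point $t$ of $\tau$. If it contains one, set
$g^{(e)}=t+Le$. Otherwise set $g^{(e)}=0$ for $e=(1,\dots,1)$, and
$g^{(e)}=(L,\dots,L)$ for the other $e$. If $\tilde X$ is the zero-padded signal
on $\Z_{2L}^d$, then
\[
  \Phi(\tau)[u]=\sum_{e\in\{0,1\}^d}\tilde X\bigl[u+Le-g^{(e)}\bigr],
\]
which is the MRA representation $P(g\cdot\overline X)$ of~\cite{ABBE}. Let $g_k$
encode $\xi_k$. Averaging~\eqref{eq:ratio} shows that the law of $g_k$ given
$g_S$ is within $C\theta^r$, in $\ell^1$, of the image of $\pi$.

In the Markovian model, $g_k$ is a fixed function of $g_{k-1}$ and $L$ fresh
coin tosses (Appendix~\ref{app:mixing}). It is thus a time-homogeneous Markov
chain, and the image of $\pi$, being its limit from every state, is its unique
stationary law. In the hard-core model, $\pi$ is constructed as the
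infinite-volume limit of the law of $\eta\cap A$, for arbitrary boundary
conditions, so it is the Gibbs marginal used in~\cite{ABBE}. In particular, the
structural results \cite[Theorems~3.4 and~6.2]{ABBE} follow for these two
models.

\section{The MTD model: Convergence to i.i.d.\ MRA and sample
complexity}\label{sec:main}

\subsection{Convergence to the i.i.d.\ model}
Let $\mathcal F(X)$ be a vector of features of the signal, and let $\widehat F$
be a measurable estimator of it, defined on collections of patches. As
in~\cite{ABBE}, $\widehat F$ has \emph{convergence rate} $a(\sigma)>0$ if
\[
  M^d\,\E\bigl\|\widehat F[\{Y_k\}_{k\in\I_M}]-\mathcal F(X)\bigr\|^2
  \longrightarrow a(\sigma)\qquad\text{as }M\to\infty .
\]
The main theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}[Convergence to the MRA model]\label{thm:main}
Under Assumption~\ref{ass:1d} or~\ref{ass:2d}, there are constants $c_0,K$,
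depending only on $d,L,\lambda$, such that every estimator $\widehat F$ with
convergence rate $a(\sigma)$ satisfies the following.
\begin{enumerate}
\item Let $c>c_0$, $m=\lfloor c\log M\rfloor$ and $M'=\lfloor M/m\rfloor$. Put
$s=0$ in the Markovian model, and $s=\lfloor m/2\rfloor$ in the truncated and
hard-core models. Then
\[
  \frac{\E\bigl\|\widehat F[\{Z_{km-s}\}_{k\in\I_{M'}}]-\mathcal F(X)\bigr\|^2}
       {a(\sigma)/(M')^d}\longrightarrow1\qquad\text{as }M\to\infty .
\]
\item Suppose that $\widehat F$ is the empirical average of a function $F$ with
$\E\|F(Y)\|^2<\infty$. Then, for every $M$,
\[
  \E\Bigl\|\frac1{M^d}\sum_{k\in\I_M}F(Z_k)-\mathcal F(X)\Bigr\|^2
  \le K\,\frac{a(\sigma)}{M^d}.
\]
\end{enumerate}
\end{theorem}

The Markovian case is \cite[Theorem~4.2]{ABBE}, and the hard-core case is
\cite[Theorem~6.3]{ABBE} with the shift $s$ added in (i). Those statements also
assume that $\mathcal F$, $\widehat F$ and $F$ are bounded and continuous. Their
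part (ii) is asymptotic, with a constant depending on $\|F\|_\infty$ and on a
lower bound for $a(\sigma)$.

\begin{remark}[The shift]\label{rem:boundary}
The shift changes neither the number nor the spacing of the sampled patches.
In~\cite{ABBE}, $s=0$ throughout, so the grid meets the boundary whenever $m$
divides $M$. If copies cannot cross the boundary, the patches there have the
wrong law, and (i) with $s=0$ is false even for bounded continuous estimators.
Appendix~\ref{app:boundary} gives counterexamples.
\end{remark}

\subsection{Implication for the method of moments}
The map $F(y)=y^{\otimes n}$ is unbounded on the support of a Gaussian, but
part~(ii) applies to it, with $\mathcal F(X)=\E[Y^{\otimes n}]$. For fixed $X$,
we have $a(\sigma)\le\E\|Y\|^{2n}=O(\sigma^{2n})$ as $\sigma\to\infty$. Since
(ii) holds for all $M$ and $\sigma$ with the same $K$, it follows that
$\omega(\sigma^{2n})$ patches suffice to estimate the moments up to order $n$.

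\section{Discussion and outlook}\label{sec:outlook}

\subsection{Other losses}
Inequality~\eqref{eq:loss} below holds for every nonnegative loss, uniformly in
$X$ and $\sigma$. It therefore also transfers error probabilities, and errors
measured between orbits. It gives no lower bound for estimators that use the
dependence between adjacent patches.

\subsection{Three dimensions}
The boundary contributes $O(M^{2d-2})$ to the sum over pairs in the proof of
part~(ii) for the hard-core model. For $d=3$, the case relevant to cryo-electron
tomography, this exceeds $M^d$. An extension along these lines would have to
discard a boundary layer.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:mixing}}\label{app:mixing}
We use a coupling for $d=1$ and a recursion for $d=2$.

\medskip
\noindent\textbf{The one-dimensional case.}
Toss independent coins with heads probability $\lambda$ at the sites $t\ge0$.
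Scanning from the left, make $t$ an anchor if its coin shows heads and none of
the previous $L-1$ sites is an anchor. This produces the gaps of
Assumption~\ref{ass:1d}. Call the $i$-th block $L(i-1)+\Lambda$ a \emph{reset}
if its last $L-1$ coins show tails. Blocks are resets independently, with
probability $1-\theta=(1-\lambda)^{L-1}$. The anchors after a reset depend only
on the coins after it.

With coins on all of $\Z$, resets almost surely occur arbitrarily far to the
left, so the same rule defines a shift-invariant random set $\eta^*$. Let $\pi$
be the law of $\eta^*\cap A$. Each $\tau\in\Omega$ has $\pi(\tau)>0$, since it
occurs when the heads in $\{-2L,\dots,L-1\}$ are exactly the points of $\tau$.

Let $j=\max(S\cup\{0\})$, so that $r=k-j$ in the Markovian model. Build $\eta^*$
from the coins of $\eta$ in the blocks after $j$, and from fresh coins
elsewhere. Then $\eta^*$ is independent of $\xi_S$. It agrees with $\eta$ on
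blocks $k-1$ and $k$ if one of the blocks $j+1,\dots,k-2$ is a reset. Hence
\[
  |\P(\xi_k=\tau\mid\xi_S)-\pi(\tau)|\le\theta^{r-2},
\]
which is~\eqref{eq:ratio} with $C=\theta^{-2}/\pi_{\min}$. Truncation affects
only $k=M$, where $r=0$ and the bound is trivial.

\medskip
\noindent\textbf{The two-dimensional case.}
Put $\theta=\lambda D<1$. For finite $V,B\subset\Z^2$, define
\[
  H_V(B)=\log\Xi(V)-\log\Xi(V\setminus B)\ge0 .
\]

\textit{Step 1: Locality.} We claim that if $V$ and $W$ agree on all sites
within $n$ steps of $B$ in the neighbor graph, then
\begin{equation}\label{eq:local}
  |H_V(B)-H_W(B)|\le|B|\,\theta^n .
\end{equation}
Deleting sites one at a time, and splitting $\Xi(V)$ according to whether $v$ is
an anchor, we get
\begin{align}
  H_V(\{u_1,\dots,u_l\})
    &=\sum_{i=1}^l H_{V\setminus\{u_1,\dots,u_{i-1}\}}(u_i),\label{eq:add}\\
  H_V(v)&=\log\bigl(1+\lambda e^{-H_{V\setminus\{v\}}(N(v))}\bigr),
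    \qquad v\in V.\label{eq:rec}
\end{align}
We induct on $n$. By~\eqref{eq:add}, for each $n$ it suffices to treat
$B=\{v\}$. We may assume $v\in V\cap W$, as otherwise both terms vanish. For
$n=0$, both terms lie in $[0,1]$. For $n\ge1$, the induction hypothesis shows
that the exponents in~\eqref{eq:rec} for $V$ and $W$ differ by at most
$D\theta^{n-1}$. Since $x\mapsto\log(1+\lambda e^{-x})$ is $\lambda$-Lipschitz
on $[0,\infty)$, the claim follows.

\textit{Step 2: The law $\pi$.} Let $Q_n=\{-nL,\dots,nL\}^2$. For
$\tau\in\Omega$ and $V\supset A$,
\[
  \mu_V(\eta\cap A=\tau)=\lambda^{|\tau|}e^{-H_V(B)},
  \qquad B=A\cup N(\tau)\subset Q_2 .
\]
By~\eqref{eq:local}, the logarithm of this probability varies by at most
$|Q_2|\theta^n$ over all finite $V\supset Q_{n+2}$. So the probability has a
limit $\pi(\tau)>0$ as $V$ increases to $\Z^2$, and
\begin{equation}\label{eq:log}
  \left|\log\frac{\mu_V(\eta\cap A=\tau)}{\pi(\tau)}\right|\le|Q_2|\,\theta^n
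  \qquad\text{whenever }V\supset Q_{n+2}.
\end{equation}

\textit{Step 3: Conditioning.} The left side of~\eqref{eq:ratio} is at most
$1/\pi_{\min}$, so we may assume $r\ge4$. Translate by $-L(k-1)$; the translated
$V_M$ contains $Q_{r-1}$. Conditioning on $\xi_S$ fixes $\eta$ on a set $U$ of
sites of norm at least $(r-1)L$. The remaining anchors then have law $\mu_V$,
where
\[
  V=V_M\setminus\bigl(U\cup N(\eta\cap U)\bigr)\supset Q_{r-2}.
\]
Now~\eqref{eq:log} with $n=r-4$, together with $|e^x-1|\le|x|e^{|x|}$,
gives~\eqref{eq:ratio}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Both parts follow from~\eqref{eq:patch} and~\eqref{eq:ratio}.

\medskip
\noindent\textbf{Part (i).}
The indices in $J=\{km-s:k\in\I_{M'}\}$ have depths and pairwise distances at
least $m/2$ once $m\ge2$. Put $\delta=C\theta^{m/2}$, which is less than $1$ for
large $M$. Factor the law of $\xi_J$ by the chain rule in the order $\prec$, and
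apply~\eqref{eq:ratio} to each factor:
\[
  (1-\delta)^{|J|}\le\frac{\P(\xi_J=\tau_J)}{\prod_{k\in J}\pi(\tau_k)}
  \le(1+\delta)^{|J|}\qquad\text{for all }\tau_J\in\Omega^J .
\]
Given their patterns, $Z_J$ and $Y_J$ have the same law. So every measurable
$\ell\ge0$ satisfies
\begin{equation}\label{eq:loss}
  (1-\delta)^{|J|}\,\E\ell(Y_J)\le\E\ell(Z_J)\le(1+\delta)^{|J|}\,\E\ell(Y_J).
\end{equation}
If $c>c_0:=2d/\log(1/\theta)$, then $|J|\delta\le CM^d\theta^{m/2}\to0$, and
both factors tend to $1$. Take $\ell=\|\widehat F-\mathcal F(X)\|^2$.

\medskip
\noindent\textbf{Part (ii).}
Let $f=F-\E F(Y)$ and $a=\E\|f(Y)\|^2$. On $n$ i.i.d.\ samples the mean squared
error is $\|\E F(Y)-\mathcal F(X)\|^2+a/n$. The hypothesis on the rate thus says
that $\E F(Y)=\mathcal F(X)$ and $a=a(\sigma)$, and we must show that
$\E\|\sum_kf(Z_k)\|^2\le KaM^d$.

Set $h(\tau)=\E f(\Phi(\tau)+\varepsilon)$. Then $\sum_\tau\pi(\tau)h(\tau)=0$,
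and
\[
  \|h(\tau)\|^2\le\E\|f(\Phi(\tau)+\varepsilon)\|^2\le a/\pi_{\min}.
\]
Expand the square. Each of the $M^d$ diagonal terms is at most $a/\pi_{\min}$.
For $j\prec k$, independence of the noise and~\eqref{eq:ratio} with $S=\{j\}$
give
\begin{align*}
  \E\langle f(Z_j),f(Z_k)\rangle
  &=\E\Bigl\langle h(\xi_j),\sum_\tau
     \bigl(\P(\xi_k=\tau\mid\xi_j)-\pi(\tau)\bigr)h(\tau)\Bigr\rangle\\
  &\le\frac{Ca}{\pi_{\min}}
     \bigl(\theta^{\|j-k\|_\infty}+\theta^{\rho(k)}\bigr).
\end{align*}
It remains to sum over the pairs $j\prec k$. The terms
$\theta^{\|j-k\|_\infty}$ sum to at most
$M^d\sum_{u\in\Z^d}\theta^{\|u\|_\infty}$. For $d=1$, each depth occurs at most
once, so the terms $\theta^{\rho(k)}$ sum to at most $M\sum_{r\ge0}\theta^r$.
For $d=2$, at most $4M$ indices have depth $r$, and each has at most $4Mr$
predecessors, so these terms sum to at most $16M^2\sum_{r\ge1}r\theta^r$. Each
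bound is $M^d$ times a constant depending only on $d$ and $\theta$.
\hfill$\square$

\section{Complements}\label{app:extra}

\subsection{Counterexamples for the unshifted grid}\label{app:boundary}
Consider the truncated or hard-core model. Fix $\sigma$, and take $X\equiv1$ on
$\Lambda$, $\mathcal F\equiv0$ and $\varphi(y)=1/(1+e^{y[L-1,\dots,L-1]})$. The
mean of $\varphi$ on a patch is a strictly decreasing affine function of the
probability that its pattern meets $\Lambda$.

If $k_1=M$, at most $L^{d-1}$ sites of $\Lambda$ are available, so this
probability is at most $L^{d-1}\lambda$. Under $\pi$ it is at least
$L^d\lambda(1-\lambda)^{D+1}$. Indeed, $\Lambda$ holds at most one anchor, and
each site is an anchor with probability at least $\lambda(1-\lambda)^{D+1}$. For
$d=1$ this follows by prescribing $L$ coins. For $d=2$ it follows from
$\mu_V(v\in\eta)=\lambda e^{-H_V(\{v\}\cup N(v))}$ and
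$H_V(B)\le|B|\log(1+\lambda)$. Hence, for every sufficiently small $\lambda$,
there is $\kappa>0$, independent of $M$, with
\[
  \E\varphi(Z_k)\ge\E\varphi(Y)+2\kappa\qquad\text{whenever }k_1=M .
\]
For any $c>0$, the spacing $m$ divides $M$ infinitely often, because it is
constant on intervals whose length is exponential in $m$. Take such $M$, and
$s=0$.

For $d=1$, the estimator $\widehat F=(\varphi(y_{M'})/M')^{1/2}$ has convergence
rate $\E\varphi(Y)<1$. The ratio in Theorem~\ref{thm:main}(i) is then at least
$1+2\kappa$. (Only the factor $k=M$ in the chain rule is at fault. For every
estimator, our proof still gives the limit $1$ along $m\nmid M$, and a limit
superior of at most $1+C$ along all $M$.)

For $d=2$, let $T$ be the mean of $\varphi(y_k)$ over the $M'$ indices with
$k_1=M'$, and let $\widehat F=1/M'+(T-\E\varphi(Y)-\kappa)_+$. On i.i.d.\ data,
Hoeffding's inequality shows that the second term is nonzero with probability at
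most $e^{-2\kappa^2M'}$, so the convergence rate is $1$. On the unshifted grid,
$\E\widehat F\ge\kappa$, so the mean squared error does not even tend to zero.

\subsection{Activities up to Weitz's threshold}\label{app:threshold}
Let $d=2$, $b=D-1$ and $\lambda_c=b^b/(b-1)^{b+1}<1$. For every
$\lambda<\lambda_c$, we prove~\eqref{eq:local} up to a constant factor, with
\[
  \theta^2=\frac{\lambda+\lambda/\lambda_c}{1+\lambda}<1 .
\]
The rest of Appendix~\ref{app:proofs} is unchanged, so one may take
$\lambda_0=\lambda_c$. The threshold is due to Weitz~\cite{Weitz}. We use the
potential of~\cite{LLY} (see also~\cite{SSSY,DT}), which in our coordinates is
$\psi(x)=\int_0^x(1-e^{-t})^{-1/2}\,dt$.

Let $v\in V$ have neighbors $u_1,\dots,u_l$ in $V$, and put
$V_i=V\setminus\{v,u_1,\dots,u_{i-1}\}$ and $x_i=H_{V_i}(u_i)>0$. Each $u_i$ has
at most $b$ neighbors in $V_i$. By~\eqref{eq:add} and~\eqref{eq:rec},
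\[
  x:=H_V(v)=\log(1+R),\qquad R=\lambda e^{-\sum_ix_i}.
\]
Suppose that $l\le b$, and regard the $x_i>0$ as variables. Put
$p_i=1-e^{-x_i}$ and $q=\frac1b\sum_ip_i$. The AM--GM inequality gives
$R\le\lambda(1-q)^b$. Applied to $b^2q-1$ and $b$ copies of $b(1-q)$, whose mean
is $b-1$, it also gives $(b^2q-1)(1-q)^b\le1/\lambda_c$; this is trivial if
$b^2q\le1$. Thus $b^2qR\le R+\lambda/\lambda_c$. By Cauchy--Schwarz and
$R\le\lambda$,
\[
  \Bigl(\sum_i\Bigl|\frac{\partial\psi(x)}{\partial\psi(x_i)}\Bigr|\Bigr)^2
  =\frac{R}{1+R}\Bigl(\sum_i\sqrt{p_i}\Bigr)^2
  \le\frac{b^2qR}{1+R}\le\frac{R+\lambda/\lambda_c}{1+R}\le\theta^2 .
\]
The mean value theorem and induction on $n$ now yield
$|\psi(H_V(v))-\psi(H_W(v))|\le\psi(1)\theta^n$ whenever $V$ and $W$ agree
within $n$ steps of $v$ and $l\le b$. For arbitrary $v$ and $n\ge1$, apply this
to the $u_i$. Since $\psi'\ge1$, the Lipschitz bound of Step~1 gives
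$|H_V(v)-H_W(v)|\le\lambda D\psi(1)\theta^{n-1}$. The case $n=0$ is as before,
and summing with~\eqref{eq:add} completes the proof. \hfill$\square$

\end{document}
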